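# Optimal Hyperbolic Bounds for the Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean and $k$ expectiles of a random gain provide $k$ hyperbolic upper bounds for its conditional value at risk (CVaR). This paper determines how far these bounds can be improved. We work on an atomless probability space, take the mean as known, and measure the worst-case factor by which the CVaR deviation (CVaR plus the mean) is overestimated for tail probabilities in $[a,b]\subset(0,1)$. For $k$ expectiles at fixed levels we compute the best possible factor, which is at least $1+1/k$. If the expectiles are replaced by any $k$ functionals that are continuous in the supremum norm, such as any $k$ monetary risk measures, the factor is at least

$$\cosh\left(\frac1k\operatorname{arcosh}\sqrt{\frac{b(1-a)}{a(1-b)}}\right).$$

For every $k$, this value is attained by $k$ hyperbolas that can be recovered from $k$ continuous, law-invariant functionals. These functionals are not claimed to be coherent or elicitable. The method also gives the exact uniform accuracy with which $k$ continuous functionals can determine a convex function of one variable with prescribed slope bounds.

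**Keywords:** CVaR; expectile; hyperbolic bounds; optimal recovery; Chebyshev polynomials

**JEL Classification:** C02; C61; G22

## 1. Introduction

A risk report contains a few numbers, while its readers may need the conditional value at risk (CVaR) at many confidence levels. Inequalities between risk measures help to fill this gap. Those linking CVaR and expectiles have been studied by Delbaen (2013), Bellini et al. (2014), Tadese and Drapeau (2020), and Lakshmanan and Pichler (2023), among others. Balbás et al. (2023) used a bidual representation to show that the mean and one expectile bound the whole CVaR curve by a hyperbola. They characterized when this bound is attained, and they observed in their Remark 4 that finitely many expectiles give finitely many hyperbolas.

Equality at some levels says little about the error at the others. It also leaves open whether a different report of the same size could do better. This paper settles both questions for the worst-case relative error in the CVaR deviation over a compact range of levels. With $k$ expectiles at fixed levels, the best error has order $1/k$. With an arbitrary continuous report of $k$ numbers it has order $1/k^2$, and we find its exact value for every $k$.

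Section 2 collects known facts and defines the accuracy of a report. Section 3 computes this accuracy for any finite list of expectiles (Theorem 1). The closest earlier result is Proposition 3.1 of Tadese and Drapeau (2020), which encloses one expectile between two multiples of one CVaR deviation, with ratio two.

Section 4 gives a lower bound for all continuous reports (Theorem 2). It applies the Borsuk–Ulam theorem, a classical tool in nonlinear approximation (DeVore et al. 1989), to an explicit cube of random gains. Fissler and Ziegel (2016) and Frongillo and Kash (2021) studied a related question, namely, how many elicitable quantities determine a given risk measure exactly. Here a continuum of risk measures has to be approximated.

Section 5 contains the main construction, which attains the lower bound (Theorem 3). Orders of convergence are well understood in related additive problems. A Lipschitz convex function of one variable is recovered uniformly with error of order $1/k$ from fixed samples (see Bonito et al. 2026), and of order $1/k^2$ by sequential sandwich algorithms (Burkard et al. 1991; Rote 1992; see also Novak 1995). Approximation from a fixed linear space has order $k^{-3/2}$, up to logarithms (Gopalan et al. 2024). We borrow from this literature the idea of enclosing a convex curve by chords and supporting lines. The new ingredient is a fixed point system in which the same $k$ numbers encode both the sampling points and the sampled values. To the best of our knowledge, neither the resulting optimal factor nor its additive counterpart (Theorem 4) was previously known.

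Section 6 gives a numerical illustration, and Section 7 discusses limitations and concludes.

## 2. Risk Measures and Summaries

### 2.1. VaR and CVaR

Let $(\Omega,\mathcal F,\mathbb P)$ be an atomless probability space, and let $y\in L^1$ be a random gain. For $u\in(0,1)$, put

$$VaR_{1-u}(y)=-\inf\{t:\mathbb P(y\le t)>u\},\qquad CVaR_{1-u}(y)=\frac1u\int_0^uVaR_{1-v}(y)\,dv.$$

The CVaR deviation is $D_u(y)=CVaR_{1-u}(y)+\mathbb E(y)$. We mostly work with

$$L_y(u)=uD_u(y)=\int_0^u\big(VaR_{1-v}(y)+\mathbb E(y)\big)\,dv.$$

This function is continuous and concave on $[0,1]$ and vanishes at both ends. It is positive on $(0,1)$ unless $y$ is constant. Conversely, let $L$ be a concave polygonal function with $L(0)=L(1)=0$, and fix a uniform variable $U$. Then $y=-L'(U)$ is bounded, has zero mean, and satisfies $L_y=L$.

The minimization formula of Rockafellar and Uryasev (2002) can be written as

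$$L_y(u)=\min_{t\in\mathbb R}\big\{u\,\mathbb E(y-t)^++(1-u)\,\mathbb E(t-y)^+\big\},\tag{1}$$

and every $u$-quantile of $y$ is a minimizer. In particular, $|L_y(u)-L_{\tilde y}(u)|\le\|y-\tilde y\|_1$.

### 2.2. Expectiles

Let $\mu\in(0,1)\setminus\{1/2\}$ and $\beta=(1-\mu)/\mu$. The expectile risk measure is $\mathcal E_\mu(y)=-t$, where $t$ is the unique solution of $\mathbb E(y-t)^+=\beta\,\mathbb E(t-y)^+$. It is coherent for $\mu<1/2$.

Put $G=\mathbb E(t-y)^+$, so that $\mathcal E_\mu(y)+\mathbb E(y)=(\beta-1)G$. By (1), $L_y(u)\le G(1-u+\beta u)$, with equality at $u=\mathbb P(y\le t)$. Hence

$$\mathcal E_\mu(y)+\mathbb E(y)=(\beta-1)\max_{0\le v\le1}\frac{L_y(v)}{1-v+\beta v}\tag{2}$$

and

$$CVaR_{1-u}(y)\le\mathcal E_\mu(y)+\frac{\mu}{u(1-2\mu)}\big(\mathcal E_\mu(y)+\mathbb E(y)\big).\tag{3}$$

For $\mu<1/2$, these are Corollaries 5 and 8 of Balbás et al. (2023), the first in a different parametrization.

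### 2.3. The Accuracy of a Summary

Fix $0<a<b<1$ and an integer $k\ge1$, and denote the odds ratio of the range by

$$R=\frac{b(1-a)}{a(1-b)}>1.$$

**Definition 1.** *A summary is a map $\Phi:L^1\to\mathbb R^k$. Its factor is*

$$\kappa(\Phi)=\sup\frac{D_u(y)}{D_u(\tilde y)},$$

*where $u\in[a,b]$ and $y,\tilde y$ are non-constant gains with $\mathbb E(y)=\mathbb E(\tilde y)$ and $\Phi(y)=\Phi(\tilde y)$. A summary is admissible if its restriction to $L^\infty$ is continuous in the supremum norm.*

Equivalently, $\kappa(\Phi)$ is the least $C$ such that some function of $(\mathbb E(y),\Phi(y),u)$ lies between $D_u(y)$ and $CD_u(y)$ for all non-constant $y$ and all $u\in[a,b]$. Indeed, the best such function is the supremum of $D_u$ over the gains with the given data.

Every monetary (decreasing and translation-invariant) risk measure is 1-Lipschitz in the supremum norm. Thus any list of VaRs, CVaRs, expectiles or other real-valued monetary risk measures is admissible, whether law-invariant or not. Some regularity has to be imposed, because a single real number can otherwise encode a whole distribution.

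## 3. Linking CVaR and Finitely Many Expectiles

Take levels $\mu_1>\dots>\mu_k$ in $(0,1)\setminus\{1/2\}$ and put $\beta_j=(1-\mu_j)/\mu_j$. Set $t_0(u)=0$, $t_{k+1}(u)=1$, and

$$t_j(u)=\frac{\beta_ju}{1-u+\beta_ju}\quad(1\le j\le k),\qquad \gamma=\max_{u\in[a,b]}\ \max_{0\le j\le k}\big(t_{j+1}(u)-t_j(u)\big).$$

**Theorem 1** (Accuracy of fixed expectiles)**.** *The summary $(\mathcal E_{\mu_1},\dots,\mathcal E_{\mu_k})$ has factor*

$$\frac1{1-\gamma}\ge1+\frac1k.$$

*The minimum of the $k$ hyperbolas (3) achieves this factor.*

**Proof.** Fix $u\in[a,b]$ and write $t_j=t_j(u)$. The affine functions that are nonnegative on $[0,1]$ and equal to one at $u$ are

$$\ell_t(v)=t\,\frac vu+(1-t)\frac{1-v}{1-u},\qquad 0\le t\le1.$$

Put $M_j(L)=\max_vL(v)/\ell_{t_j}(v)$. The function $\ell_{t_j}$ is proportional to $1-v+\beta_jv$. By (2), $M_j(L_y)$ and $\mathcal E_{\mu_j}(y)$ therefore determine each other once the mean is known, and (3) reads $L_y(u)\le M_j(L_y)$.

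Normalize $L_y(u)=1$. By concavity, $L_y\le\ell_t$ for some $t$, so

$$M_j(L_y)\le m_j(t):=\max\Big\{\frac t{t_j},\frac{1-t}{1-t_j}\Big\}.$$

For $t\in[t_j,t_{j+1}]$,

$$\min_im_i(t)=\min\Big\{\frac t{t_j},\frac{1-t}{1-t_{j+1}}\Big\},$$

where a term with zero denominator is omitted. The maximum of this expression on $[t_j,t_{j+1}]$ is $1/(1-t_{j+1}+t_j)$, attained at $t=t_j/(1-t_{j+1}+t_j)$. Hence the minimum of the hyperbolas overestimates $D_u(y)$ by a factor of at most $1/(1-\gamma)$.

Conversely, fix $t\in[0,1]$ and consider

$$L_n(v)=\min\{\ell_t(v),\,nv,\,n(1-v)\},\qquad \tilde L_n(v)=\min\Big\{\min_jM_j(L_n)\ell_{t_j}(v),\,nv,\,n(1-v)\Big\}.$$

Both functions correspond to gains with zero mean. Since $L_n\le\tilde L_n\le M_j(L_n)\ell_{t_j}$, we have $M_j(\tilde L_n)=M_j(L_n)$, so these gains have the same $k$ expectiles. As $n\to\infty$, $M_j(L_n)\to m_j(t)$ and therefore $\tilde L_n(u)/L_n(u)\to\min_jm_j(t)$. Maximizing over $t$ and $u$ gives the reverse inequality.

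Finally, the $k+1$ gaps add up to one, so $\gamma\ge1/(k+1)$. □

**Corollary 1.** *Every choice of levels satisfies*

$$k+3\ge\frac1\gamma+\frac{\log R}{4\operatorname{artanh}\gamma}.\tag{4}$$

*As $k\to\infty$, the infimum of the factor over all levels in $(0,1)\setminus\{1/2\}$ is $1+\big(1+\tfrac14\log R+o(1)\big)/k$.*

**Proof.** Let $S(w)=1/(1+e^{-w})$. Then $t_j(u)=S(\log\beta_j-c)$, where $c=\log((1-u)/u)$ ranges over an interval $[c_-,c_+]$ of length $\log R$. The points $\log\beta_j$ and $c_\pm$ cut the line into at most $k+3$ intervals. On each of them, every $S(\cdot-c)$ increases by at most $\gamma$.

Taking $c=c_-$ shows that at least $1/(2\gamma)$ intervals lie to the left of $c_-$. The same holds to the right of $c_+$. For an interval of length $d$ inside $[c_-,c_+]$, taking $c$ at its midpoint gives $\tanh(d/4)\le\gamma$. This proves (4).

The function $\max_cS'(\cdot-c)$ has integral $1+\frac14\log R$. If the points $\log\beta_j$ divide this integral into $k+1$ equal parts, then $\gamma\le(1+\frac14\log R)/(k+1)$. An arbitrarily small perturbation avoids $\beta_j=1$. Together with (4), this gives the asymptotic formula. □

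## 4. A Lower Bound for Every Admissible Summary

From now on, put

$$\theta=\operatorname{arcosh}\sqrt R,\qquad\delta=\theta/k,\qquad K=\cosh\delta.$$

Thus $K>1$ solves $T_k(K)=\sqrt R$, where $T_k$ is the Chebyshev polynomial of degree $k$.

Let us change the scale of confidence levels. For $x\in[0,\theta]$, set

$$p(x)=\sqrt{ab}\,\cosh x,\qquad q(x)=\sqrt{(1-a)(1-b)}\,\cosh(x-\theta),\qquad u(x)=\frac{p(x)}{p(x)+q(x)}.$$

The ratio $p/q$ increases strictly from $a/(1-a)$ to $b/(1-b)$, so $u$ maps $[0,\theta]$ increasingly onto $[a,b]$. The *transform* of a function $L$ on $[0,1]$ is

$$\hat L(x)=\big(p(x)+q(x)\big)L(u(x)).$$

The affine function $Au+B(1-u)$ has transform $Ap+Bq$. Affine functions therefore correspond bijectively to linear combinations of $e^x$ and $e^{-x}$.

**Theorem 2** (Lower bound)**.** *For every admissible $\Phi:L^1\to\mathbb R^k$ there are $u\in[a,b]$ and gains $y,\tilde y$ with zero mean, each taking at most $k+2$ values, such that*

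$$\Phi(y)=\Phi(\tilde y)\qquad\text{and}\qquad CVaR_{1-u}(y)=K\cdot CVaR_{1-u}(\tilde y)>0.$$

*In particular, $\kappa(\Phi)\ge K$.*

**Proof.** For $c=(c_0,\dots,c_k)\in[1,K]^{k+1}$, let $L_c$ be the polygonal function with interior vertices at $u(i\delta)$, $0\le i\le k$, such that $L_c(0)=L_c(1)=0$ and $\hat L_c(i\delta)=c_i$. To prove that $L_c$ is concave, we check that each interior vertex lies on or above the line through its two neighbors.

Every combination $h$ of $e^x$ and $e^{-x}$ satisfies $h(x-\delta)+h(x+\delta)=2Kh(x)$. For $0<i<k$, the transform of that line at $i\delta$ thus equals

$$\frac{c_{i-1}+c_{i+1}}{2K}\le1\le c_i.$$

For $i=0$, the line passes through the origin and has transform $c_1\cosh(x)/K$. Its value at zero is $c_1/K\le c_0$. The case $i=k$ is symmetric.

The gains $y_c=-L_c'(U)$ have zero mean, take at most $k+2$ values, and depend linearly on $c$. Hence $c\mapsto\Phi(y_c)$ is continuous. By the Borsuk–Ulam theorem, a continuous map from the boundary of a $(k+1)$-dimensional cube to $\mathbb R^k$ takes the same value at two opposite points $c,\tilde c$. After exchanging them if necessary, $c_i=K$ and $\tilde c_i=1$ for some $i$. Take $y=y_c$, $\tilde y=y_{\tilde c}$ and $u=u(i\delta)$. □

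## 5. Attaining the Lower Bound

### 5.1. Arcs and Chords

An *arc* with *center* $\sigma\in[0,\theta]$ is a function $h(s)=r\cosh(s-\sigma)$ on $\mathbb R$, where $r>0$. The logarithmic derivative of $h$ is $\tanh(s-\sigma)$, which gives the following property.

**(M)** If the arcs $h,\tilde h$ have centers $\sigma<\tilde\sigma$, then $h/\tilde h$ is strictly increasing. If the centers coincide, it is constant.

For non-constant $y$, define

$$F(s)=F_y(s)=\min_{0\le x\le\theta}\frac{\cosh(s-x)}{\hat L_y(x)},\qquad s\in\mathbb R.\tag{5}$$

The function $F$ is positive and continuous. At each point there is a *touching arc*, that is, an arc which dominates $F$ and equals $F$ at that point. By (1), convergence in $L^1$ to a non-constant gain implies locally uniform convergence of the functions $F_y$.

The quantity $1/F(s)$ is a maximum of the kind appearing in (2), with the level restricted to $[a,b]$ and an affine denominator that depends on $s$. The gain itself will select $k$ values of $s$.

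A *chord* at $(s,s')$ is an arc that equals $F$ at $s$ and $s'$ and dominates $F$ outside the open interval between them. The two points may coincide or come in either order. Let $\Sigma_y(s,s')$ be the set of centers of these chords.

**Lemma 1.** *(a) $\Sigma_y(s,s')$ is a nonempty interval. The correspondence $(y,s,s')\mapsto\Sigma_y(s,s')$, defined for non-constant $y$, has a closed graph.*

*(b) Suppose that $s\ge\tilde s$ and $s'\ge\tilde s'$, with at least one strict inequality. If $\sigma\in\Sigma_y(s,s')$ and $\tilde\sigma\in\Sigma_y(\tilde s,\tilde s')$, then $\sigma\ge\tilde\sigma$.*

**Proof.** (a) Suppose that $s<s'$, and take touching arcs $g_1$ at $s$ and $g_2$ at $s'$. Then

$$\frac{g_2(s')}{g_2(s)}\le\frac{F(s')}{F(s)}\le\frac{g_1(s')}{g_1(s)}.$$

By the intermediate value theorem, some arc $h$ equals $F$ at both points. It is unique by (M). The ratio $g_2/h$ is at least one at $s$ and equals one at $s'$. By (M) it is non-increasing, so $F\le g_2\le h$ to the right of $s'$. Similarly, $F\le g_1\le h$ to the left of $s$.

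If $s=s'$, the chords are the touching arcs. An arc through $(s,F(s))$ whose center lies between those of two touching arcs lies pointwise between them, by (M). It is therefore also touching.

For closedness, let the gains, the two points and the centers converge. The chords then converge to an arc that equals the limiting $F$ at the two limiting points. Every point outside the closed limiting interval eventually lies outside the approximating intervals, so domination passes to the limit.

(b) Let $h,\tilde h$ be the two chords. Put $s^-=\min\{\tilde s,\tilde s'\}$ and $s^+=\max\{s,s'\}$, so that $s^-<s^+$. At $s^-$ we have $\tilde h=F\le h$, and at $s^+$ we have $h=F\le\tilde h$. Thus $h/\tilde h$ is not strictly increasing, and (M) gives $\sigma\ge\tilde\sigma$. □

### 5.2. Selecting the Knots

Let $\sigma=(\sigma_1,\dots,\sigma_{k-1})\in[0,\theta]^{k-1}$, with $\sigma_0=0$ and $\sigma_k=\theta$. For $k=1$ the vector $\sigma$ is empty. Define

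$$z_i=2i\delta-\sigma_i\qquad(0\le i\le k),$$

so that $z_0=0$ and $z_k=\theta$. For $1\le j\le k$, define the *knot* $s_j=s_j(\sigma)$ by

$$\omega_j=z_{j-1}+z_j-(2j-1)\delta,\qquad\rho_j=\sqrt{\frac{\cosh(\omega_j-\delta)}{\cosh(\omega_j+\delta)}},\qquad e^{2s_j}=\frac{e^{z_{j-1}}+\rho_je^{z_j}}{e^{-z_{j-1}}+\rho_je^{-z_j}}.\tag{6}$$

Neither the points $z_i$ nor the knots are assumed to be in increasing order.

**Lemma 2.** *(a) The knot $s_j$ lies between $z_{j-1}$ and $z_j$. It is a continuous function of $(\sigma_{j-1},\sigma_j)$ and is strictly decreasing in each variable.*

*(b) Let $h,\tilde h$ be arcs with centers $\sigma_{j-1},\sigma_j$ and $h(s_j)=\tilde h(s_j)$. Then $h\le K\tilde h$ between $s_j$ and $z_j$, and $\tilde h\le Kh$ between $s_j$ and $z_{j-1}$.*

**Proof.** Write $z=z_{j-1}$, $z'=z_j$, $\omega=\omega_j$ and $\rho=\rho_j$.

(a) By (6), $e^{2s_j}$ is a weighted average of $e^{2z}$ and $e^{2z'}$. Moreover,

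$$\frac{d\log\rho}{d\omega}=\frac{\tanh(\omega-\delta)-\tanh(\omega+\delta)}2\in(-1,0).$$

When $z'$ increases, $\rho e^{z'}$ therefore increases and $\rho e^{-z'}$ decreases. When $z$ increases, $e^z/\rho$ increases and $e^{-z}/\rho$ decreases. In both cases $s_j$ increases strictly.

(b) Put

$$C_+=\cosh(z'-\sigma_{j-1})=\cosh(\omega+\delta),\qquad C_-=\cosh(z-\sigma_j)=\cosh(\omega-\delta),$$

and let $c=\cosh(z-\sigma_{j-1})$, $c'=\cosh(z'-\sigma_j)$ and $W=\sqrt{C_+C_-}$. The arguments of $c$ and $c'$ add up to $2\omega$. The product formula for $\cosh$ gives

$$cc'\ge1+\sinh^2\omega,\qquad W^2=K^2+\sinh^2\omega.\tag{7}$$

By (6), there is $\lambda>0$ such that $e^{\pm s_j}=\lambda(e^{\pm z}+\rho e^{\pm z'})$. Hence every arc $g$ satisfies $g(s_j)=\lambda(g(z)+\rho g(z'))$.

Let $Q(s)=\cosh(s-\sigma_{j-1})/\cosh(s-\sigma_j)$. Since $\rho C_+=W$ and $C_-=\rho W$,

$$Q(z)=\frac c{C_-},\qquad Q(z')=\frac{C_+}{c'},\qquad Q(s_j)=\frac{c+\rho C_+}{C_-+\rho c'}=\frac{W+c}{\rho(W+c')}.$$

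As $h/\tilde h=Q/Q(s_j)$, it follows that

$$\frac{h(z')}{\tilde h(z')}=\frac{W(W+c')}{c'(W+c)},\qquad\frac{\tilde h(z)}{h(z)}=\frac{W(W+c)}{c(W+c')}.$$

The first quotient is at most $K$ if and only if $W^2\le Kcc'+(K-1)Wc'$. This holds because (7), $W\ge K$ and $c'\ge1$ give

$$Kcc'+(K-1)Wc'\ge K(1+\sinh^2\omega)+(K-1)K\ge W^2.$$

Exchanging $c$ and $c'$ bounds the second quotient by $K$. The ratio $h/\tilde h$ is monotone and equals one at $s_j$, so the two inequalities extend to the stated intervals. □

**Lemma 3.** *For every non-constant $y$, exactly one $\sigma\in[0,\theta]^{k-1}$ satisfies*

$$\sigma_i\in\Sigma_y\big(s_i(\sigma),s_{i+1}(\sigma)\big),\qquad1\le i\le k-1.\tag{8}$$

*This solution depends continuously on $y$ in $L^1$.*

**Proof.** There is nothing to prove for $k=1$. Otherwise, the right side of (8) defines a correspondence of a compact cube into itself, with nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point.

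Suppose that $\sigma\ne\tilde\sigma$ are solutions, with knots $s_j$ and $\tilde s_j$. Consider the first index $j$ at which they differ. After exchanging the solutions if necessary, Lemma 2(a) gives

$$\sigma_j>\tilde\sigma_j,\qquad s_j<\tilde s_j.\tag{9}$$

Whenever (9) holds with $j<k$, Lemma 1(b) forces $s_{j+1}>\tilde s_{j+1}$. Since $\sigma_j>\tilde\sigma_j$, Lemma 2(a) then forces $\sigma_{j+1}<\tilde\sigma_{j+1}$. So (9) holds at $j+1$ with the two solutions exchanged. By induction $\sigma_k\ne\tilde\sigma_k$, although both equal $\theta$. This proves uniqueness.

If $y_n\to y$, every limit point of the corresponding solutions solves (8) for $y$, by Lemma 1(a). Compactness and uniqueness give continuity. □

**Lemma 4.** *Let $\sigma$ solve (8). If an arc $g$ satisfies $g(s_j)\ge F(s_j)$ for $1\le j\le k$, then $F\le Kg$ on $[0,\theta]$.*

**Proof.** For $1\le i\le k$, let $h_i$ be the arc with center $\sigma_i$ that equals $F$ at $s_i$. Let $h_0$ be the arc with center zero that equals $F$ at $s_1$. By (8), $h_i$ is a chord at $(s_i,s_{i+1})$ for $0<i<k$. Thus $h_{j-1}(s_j)=h_j(s_j)=F(s_j)$ for every $j$.

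By continuity, it suffices to consider $s\in(0,\theta)$ different from all $s_j$ and $z_i$. Put

$$\varepsilon_j=\operatorname{sign}(s-s_j),\qquad\varepsilon_0=1,\qquad\varepsilon_{k+1}=-1,\qquad\zeta_i=\operatorname{sign}(s-z_i).$$

Then $\zeta_0=\varepsilon_0$ and $\zeta_k=\varepsilon_{k+1}$. Lemma 2(a) gives

$$\varepsilon_j\in\{\zeta_{j-1},\zeta_j\},\qquad1\le j\le k.\tag{10}$$

Call $i\in\{0,\dots,k\}$ a *crossing* if $\varepsilon_i\ne\varepsilon_{i+1}$. At least one crossing exists. We claim that

$$h_i(s)\le g(s)\ \text{ if $i$ is a crossing},\qquad F(s)\le h_i(s)\ \text{ otherwise}.\tag{11}$$

For $0<i<k$, the first assertion holds because $g/h_i$ is monotone and is at least one at $s_i$ and $s_{i+1}$. The second is part of the definition of a chord. For $i=0$, the ratio of any arc to $h_0$ is non-increasing. Applied to $g$, this gives $h_0\le g$ to the left of $s_1$. Applied to a touching arc at $s_1$, it gives $F\le h_0$ to the right of $s_1$. The case $i=k$ is symmetric, so (11) is proved.

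Suppose first that some crossing satisfies $\zeta_i=\varepsilon_i$, and take the largest such $i$. Then $\zeta_i\ne\varepsilon_{i+1}$, so $i<k$ and $s$ lies between $z_i$ and $s_{i+1}$. By (10), $\zeta_{i+1}=\varepsilon_{i+1}$. Maximality implies that $i+1$ is not a crossing. By (11) and Lemma 2(b),

$$F(s)\le h_{i+1}(s)\le Kh_i(s)\le Kg(s).$$

In the remaining case, take the smallest crossing $i$. Since $\zeta_i\ne\varepsilon_i$, we have $i\ge1$, and $s$ lies between $s_i$ and $z_i$. The index $i-1$ is not a crossing, so

$$F(s)\le h_{i-1}(s)\le Kh_i(s)\le Kg(s).\qquad\square$$

### 5.3. Optimal Hyperbolas

**Theorem 3** (Optimal hyperbolic bounds)**.** *There is an $L^1$-continuous, law-invariant and positively homogeneous summary $\Phi^*:L^1\to\mathbb R^k$ with the following property. The pair $(\mathbb E(y),\Phi^*(y))$ determines coefficients $\eta_{1j},\eta_{2j}$, $1\le j\le k$, such that*

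$$CVaR_{1-u}(y)\le\min_{1\le j\le k}\Big(\eta_{1j}+\frac{\eta_{2j}}u\Big)\le CVaR_{1-u}(y)+(K-1)D_u(y)\tag{12}$$

*for every $y\in L^1$ and every $u\in[a,b]$.*

**Proof.** Put $\Phi^*(y)=0$ if $y$ is constant. Otherwise, take the solution of (8) and put

$$\Phi^*(y)=\frac1{F(s_1)}\,(1,\sigma_1,\dots,\sigma_{k-1}).$$

This map depends only on $L_y$, so it is law-invariant. Multiplying $y$ by a positive number divides $F$ by that number and leaves $\sigma$ unchanged, which gives homogeneity. Continuity at non-constant gains follows from Lemma 3. At constant gains it follows from $1/F(s_1)\le\max\hat L_y$.

If $\Phi^*(y)=0$, take $\eta_{1j}=-\mathbb E(y)$ and $\eta_{2j}=0$. Otherwise $\Phi^*(y)$ determines $F(s_1)$ and $\sigma$, and hence all the knots. By (8), it also determines the remaining values of $F$ at the knots:

$$F(s_{i+1})=F(s_i)\,\frac{\cosh(s_{i+1}-\sigma_i)}{\cosh(s_i-\sigma_i)}.$$

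Let $\ell_j$ be the affine function with transform $\hat\ell_j(x)=\cosh(x-s_j)/F(s_j)$, and define the coefficients by

$$\eta_{1j}+\frac{\eta_{2j}}u=-\mathbb E(y)+\frac{\ell_j(u)}u.$$

Then (12) is equivalent to $\hat L_y\le\min_j\hat\ell_j\le K\hat L_y$ on $[0,\theta]$. The first inequality follows from (5).

For the second, fix $x\in[0,\theta]$ and put $m=\min_j\hat\ell_j(x)$. The arc $g(s)=\cosh(s-x)/m$ dominates $F$ at every knot. By Lemma 4, $F\le Kg$ on $[0,\theta]$.

Take a supporting line of $L_y$ at $u(x)$. It is nonzero and nonnegative on $[0,1]$, so its transform is $Ap+Bq$ with $A,B\ge0$. In this transform, the ratio of the coefficient of $e^{-x}$ to that of $e^x$ belongs to $[1,e^{2\theta}]$. The transform is therefore an arc $r\cosh(\cdot-s)$ with $s\in[0,\theta]$. It dominates $\hat L_y$ and equals it at $x$, so the minimum defining $F(s)$ is attained at $x$. Consequently,

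$$\frac{\cosh(s-x)}{\hat L_y(x)}=F(s)\le K\,\frac{\cosh(s-x)}m,$$

that is, $m\le K\hat L_y(x)$. □

**Corollary 2.** *Among admissible summaries with $k$ components,*

$$\min_\Phi\kappa(\Phi)=\cosh\left(\frac1k\operatorname{arcosh}\sqrt{\frac{b(1-a)}{a(1-b)}}\right).$$

*For $\epsilon>0$, the least number of components allowing a factor of at most $1+\epsilon$ is $\lceil\theta/\operatorname{arcosh}(1+\epsilon)\rceil$. No admissible summary has a finite factor over all $u\in(0,b]$.*

**Proof.** Theorem 2 gives $\kappa(\Phi)\ge K$, and (12) gives $\kappa(\Phi^*)\le K$. The last assertion holds because $\theta\to\infty$ as $a\to0$. □

### 5.4. Additive Errors

The construction also solves an additive problem. An example is the stop-loss curve $t\mapsto\mathbb E(t-y)^+$ on a bounded range of thresholds, whose slopes lie in $[0,1]$.

**Theorem 4.** *Let $\mathcal V$ be the set of convex functions on a compact interval of length $T>0$ whose difference quotients lie in a given compact interval of length $\Delta>0$. Endow $\mathcal V$ with the uniform norm. Among continuous maps $\Phi:\mathcal V\to\mathbb R^k$,*

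$$\min_\Phi\ \sup\big\{\|f-\tilde f\|_\infty:\Phi(f)=\Phi(\tilde f)\big\}=\frac{T\Delta}{2k^2}.$$

**Proof.** After subtracting a linear function, rescaling and changing sign, we may consider concave functions $\phi$ on $[0,1]$ with slopes in $[-1,0]$. Put $\delta=1/k$.

For $c\in[0,\delta^2/2]^{k+1}$, take the polygonal function with values $c_i-(i\delta)^2/2$ at $i\delta$. Its second differences are nonpositive, its first slope is at most $0$, and its last slope is at least $-1$. The Borsuk–Ulam theorem, applied to this cube, gives the lower bound $\delta^2/2$.

For the upper bound, extend $\phi$ to $\mathbb R$ with slope $0$ on the left and slope $-1$ on the right, and put $F=e^\phi$. Redefine $\theta=1$ and $K=e^{\delta^2/2}$, and let the arc with center $\sigma\in[0,1]$ be $re^{-\sigma s}$. Property (M) holds, $F$ has a touching arc at every point, and $F$ depends continuously on $\phi$.

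Replace (6) by $s_j=(z_{j-1}+z_j)/2$. Lemma 2(a) is then immediate. Lemma 2(b) holds because the logarithm of each endpoint ratio equals

$$\tfrac12(\sigma_j-\sigma_{j-1})(z_j-z_{j-1})\le\delta^2/2,$$

the two differences having sum $2\delta$. The proofs of Lemmas 1, 3 and 4 use only these properties, so they apply unchanged.

The continuous map $\Phi(\phi)=(\phi(s_1),\sigma_1,\dots,\sigma_{k-1})$ determines the knots and the values of $\phi$ there. Suppose that $\Phi(\phi)=\Phi(\tilde\phi)$ and $s\in[0,1]$. Apply Lemma 4 with $g$ a touching arc of $e^{\tilde\phi}$ at $s$. This gives $\phi(s)\le\tilde\phi(s)+\delta^2/2$, and symmetry completes the proof. □

## 6. Illustrative Example

Suppose that a report must cover all confidence levels from 90% to 99.9%. Then $a=0.001$, $b=0.1$, $R=111$ and $\theta\approx3.0457$. Table 1 compares the number of figures needed in addition to the mean. The first row is the necessary condition (4) with $\gamma=\epsilon/(1+\epsilon)$. The second is the exact minimum of Corollary 2.

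**Table 1.** Size of a report that overestimates the CVaR deviation by a factor of at most $1+\epsilon$.

| $\epsilon$ | 10% | 5% | 1% | 0.1% |
|---|---|---|---|---|
| Expectiles at fixed levels, at least | 21 | 43 | 217 | 2177 |
| Optimal admissible summary, exactly | 7 | 10 | 22 | 69 |

For instance, 22 numbers and the mean determine 22 hyperbolas that meet the 1% tolerance for every integrable gain. No list of 21 monetary risk measures can give this guarantee, however their values are combined.

## 7. Discussion and Conclusions

### 7.1. Discussion

Theorem 1 shows that the hyperbolas of Balbás et al. (2023) use their data optimally in the worst case. A better guarantee therefore requires different data. Theorem 3 keeps the hyperbolic form, the number of hyperbolas and the size of the report, and it lets the gain select the parameters.

There are several limitations. The optimal hyperbolas are guaranteed only on the prescribed range $[a,b]$, whereas (3) holds at every level. We have not shown that $\Phi^*$ is elicitable, or that the optimal factor can be attained by coherent risk measures, although the lower bound does apply to them. Finally, the results concern the worst case for exactly known distributions. They do not address sampling error or the better accuracy that parametric assumptions may allow.

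### 7.2. Conclusions

Given the mean, $k$ expectiles at fixed levels bound the CVaR deviation on $[a,b]$ with a relative error of order $1/k$ at best. Over all admissible summaries with $k$ components, the smallest relative error is exactly $\cosh(\theta/k)-1$, which is asymptotic to $\theta^2/(2k^2)$. A minimum of $k$ hyperbolas attains it.
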